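\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{{\rm E}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\up}{\overline{\lambda}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Tail Dependence of Factor Models without Tail Regularity:\\ A Sharp Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the coefficient of tail dependence $\lambda$ between a factor $Y$ and an asset $X=\beta Y+\epsilon$, $\beta>0$. We assume only that $Y$ is continuous and unbounded above, and that the noise $\epsilon$ is independent of $Y$. The formulas known for regular tails suggest a value $\lambda^*$, which is computed from the law of the noise, from exponential moments and, in one boundary case, from the ratio of the two tails. We determine exactly how far $\lambda$, when it exists, can be from this value. It equals $\lambda^*$ if $\lambda^*$ is $0$ or $1$, and otherwise $\lambda^*/(2-\lambda^*)<\lambda\le\lambda^*$. Every pair allowed by these inequalities occurs, already for a factor with a bounded density and a noise taking finitely many values. Thus $\lambda^*$ never underestimates $\lambda$, and it overestimates a positive $\lambda$ by a factor less than two, a constant which cannot be lowered. Equality holds if $X$ is heavy-tailed, if all the exponential moments of the factor are finite, or if the whole tail copula exists. When $\lambda$ does not exist, the upper bound applies to the lower limit of the conditional probabilities, and the lower bound to their upper limit.
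\end{abstract}

\section*{Introduction}

The coefficient of tail dependence is the limiting probability that one variable is extreme, given that another one is extreme at the same probability level. It tells a risk manager how much diversification is left during a crash. It is hard to estimate directly, since it concerns events of which a sample contains very few. One would therefore like to deduce it from a model, and to know how much the answer depends on assumptions which the data cannot confirm.

Malevergne and Sornette \cite{MS02,MS04} made this deduction for the factor model $X=\beta Y+\epsilon$. Their theorem requires a density $P_Y$ such that $tP_Y(tx)/\bar F_Y(t)$ converges for every $x\ge1$, a power bound on $\bar F_Y(tx)/\bar F_Y(t)$, and a limit $l$ for the ratio of the quantiles of $X$ and $Y$. At $x=1$, the first requirement is the von Mises condition. The factor is therefore regularly varying, with some tail index $\alpha$, and the result reads $\lambda=\max\{1,l/\beta\}^{-\alpha}$.

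Later work has enlarged the list of admissible tails. Gaussian noises with a common factor of Weibull or power type are treated in \cite{KHG18}, and further linear factor copulas in \cite{KG18}. The most general results we know are those of Engelke, Opitz and Wadsworth \cite{EOW19}. Their proposition 1, of the same type as Breiman's lemma \cite{B65}, gives
\begin{equation}\label{eq:eow}
\lambda=\E\min\left\{1,\frac{e^{\gamma\epsilon}}{\E e^{\gamma\epsilon}}\right\}
\end{equation}
when $e^{\beta Y}$ has a regularly varying tail of index $-\gamma\le0$ and $\E e^{s\epsilon}<\infty$ for some $s>\gamma$. Their propositions 4 and 6 cover, among other cases, a convolution equivalent factor and two identically distributed noises with tails proportional to its own. All these formulas assume that some tail has a regular asymptotic form.

Here we ask what remains true without such an assumption. There is a precedent for sums. Foss and Korshunov \cite{FK07}, following Rudin \cite{R73}, proved that if $\overline{F*F}/\bar F$ has a limit, for a distribution with unbounded support on the half-line, then this limit has the value found for regular tails. One could expect in the same way that (\ref{eq:eow}) holds as soon as $\lambda$ exists, $\gamma$ being the rate beyond which the exponential moments of $\beta Y$ are infinite. We show that this is false, and we find the exact range of the error. Our averaging argument adapts the subadditive weights of \cite{R73,FK07,DFK08}. Our examples use a periodically modulated tail, a device which serves in \cite{JMRS09} to disprove converses of Breiman's lemma. Those problems are linear in the unknown tail or in its convolution. Ours is not, because $X$ and $Y$ have different margins and must be compared at equal quantiles.

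The paper is organized as follows. Section 1 introduces the measures of dependence and the reference value $\lambda^*$. Section 2 presents the general bounds, valid for any continuous factor unbounded above, and their consequences for light, heavy and regular tails. Section 3 explains why the bounds cannot be improved, and section 4 concludes. The formal statements and the proofs are in the appendices.

\section{Measures of extreme dependence and of tail decay}

\subsection{Tail dependence between an asset and its factor}

Throughout the paper,
\begin{equation}\label{eq:model}
X=\beta Y+\epsilon=V+\epsilon,\qquad V=\beta Y,\qquad \beta>0,
\end{equation}
where $\epsilon$ is independent of $Y$, and $Y$ has a continuous distribution function and is unbounded above. The same is then true of $X$. The law of $\epsilon$ is arbitrary. We write $F_Z$ for the distribution function of a variable $Z$, and $\bar F_Z=1-F_Z$. Only upper tails are discussed, since a change of signs gives the lower ones. Let
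\[
\lambda(u)=\Pr\{X>F_X^{-1}(u)\mid Y>F_Y^{-1}(u)\},\qquad
\lo=\liminf_{u\to1}\lambda(u),\qquad \up=\limsup_{u\to1}\lambda(u).
\]
The coefficient of tail dependence $\lambda$ exists when $\lo=\up$, and is their common value. We say that the \emph{tail copula} exists if the limit
\begin{equation}\label{eq:tc}
\lambda_t=\lim_{u\to1}\frac{\Pr\{X>F_X^{-1}(u),\ Y>F_Y^{-1}(1-t(1-u))\}}{1-u}
\end{equation}
exists for every $t>0$. In that case $\lambda=\lambda_1$.

\subsection{Which value do regular tails suggest?}\label{sec:ref}

For a random variable $Z$, let
\[
\gamma_Z=\sup\{s\ge0:\ \E e^{sZ}<\infty\}\in[0,\infty].
\]
The variable is \emph{heavy-tailed} if $\gamma_Z=0$. Put $\gamma=\gamma_X=\min\{\gamma_V,\gamma_\epsilon\}$. Let $z^*\le\infty$ be the right endpoint of the noise and $p=\Pr\{\epsilon=z^*\}$. We define a function $W$ of the noise as follows.

If $\gamma=\infty$, then $W=1_{\{\epsilon=z^*\}}/p$, with $W=0$ when $p=0$.

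If $\gamma<\infty$, write $M_Z=\E e^{\gamma Z}\in(0,\infty]$. Then $W=\theta e^{\gamma\epsilon}$, where, with $1/\infty=0$,
\begin{equation}\label{eq:theta}
\theta=\begin{cases}
0&\text{if }\gamma_\epsilon<\gamma_V,\\
1/(M_\epsilon+c\,M_V)&\text{if }\gamma_\epsilon=\gamma_V\text{ and }M_VM_\epsilon<\infty,\\
1/M_\epsilon&\text{otherwise.}
\end{cases}
\end{equation}
We call the second line the \emph{balanced case}. There, $c\in[0,\infty]$ is the limit of $\bar F_\epsilon(x)/\bar F_V(x)$ as $x\to\infty$. If this ratio has no limit, our statements hold for some $c$ between its lower and upper limits. The reference value is
\begin{equation}\label{eq:star}
\lambda^*=\E\min\{1,W\}.
\end{equation}
For $\gamma_V<\gamma_\epsilon$ this is the right-hand side of (\ref{eq:eow}). The denominator of the balanced case is the one found in \cite[proposition 6]{EOW19}.

\section{Tail dependence for an arbitrary factor}

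\subsection{General result}

Theorem \ref{th:1} in appendix \ref{app:A} shows that every model (\ref{eq:model}) satisfies
\begin{equation}\label{eq:bounds}
\lo\le\lambda^*,\qquad
\up\ge\max\left\{\frac{\lambda^*}{2-\lambda^*},\ \E\min\{W,W'\}\right\},
\end{equation}
where $W'$ is an independent copy of $W$. The first of the two lower bounds is strict when $0<\lambda^*<1$. Hence, whenever $\lambda$ exists, either $\lambda=\lambda^*\in\{0,1\}$ or
\begin{equation}\label{eq:main}
\frac{\lambda^*}{2-\lambda^*}<\lambda\le\lambda^* .
\end{equation}
In particular $\lambda$ and $\lambda^*$ vanish together. If $\lambda$ exists and $\gamma_V\ne\gamma_\epsilon$, there is tail dependence exactly when $\gamma_V<\gamma_\epsilon$. The theorem also shows that if the tail copula exists, then $\lambda_t=\E\min\{t,W\}$, and so $\lambda=\lambda^*$.

The existence of $\lambda$ is not asserted, and cannot be at this level of generality. If $\epsilon$ equals $0$ or $1$ with equal probabilities, then
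$\lambda(F_X(x))=\frac12+\bar F_V(x)/[\bar F_V(x)+\bar F_V(x-1)]$, which need not converge.

\subsection{Factors lighter than any exponential}

If $\gamma_V=\infty$, corollary \ref{co:1} gives $\lo=p$ for every noise. The only possible value of $\lambda$ is then the probability that the noise takes its largest value.

This corrects corollary 1 of \cite{MS02}, according to which a rapidly varying factor gives $\lambda=0$ for any noise. A Gaussian factor with a noise equal to $\pm1$ with equal probabilities has $\lambda=1/2$. Requiring an unbounded noise does not restore the claim. If $V$ is exponential with rate $\gamma$ and $\epsilon$ is Gaussian with variance $\sigma^2$, then (\ref{eq:eow}) gives $\lambda=2\Phi(-\gamma\sigma/2)>0$, where $\Phi$ is the standard normal distribution function. That exponential factors create tail dependence is already known from \cite{KHG18}.

\subsection{Heavy-tailed factors}

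If $\gamma=0$, then $W$ is constant and the bounds (\ref{eq:bounds}) meet. For a heavy-tailed factor with $\bar F_\epsilon/\bar F_V\to c$, the only possible value is (corollary \ref{co:2})
\begin{equation}\label{eq:heavy}
\lambda=\frac1{1+c}.
\end{equation}
For tails $C_Yy^{-\alpha}$ and $C_\epsilon y^{-\alpha}$ one has $c=\beta^{-\alpha}C_\epsilon/C_Y$, and (\ref{eq:heavy}) is the formula on which the empirical study of \cite{MS02} rests. Once $\lambda$ is known to exist, it needs neither power laws nor subexponentiality.

The argument extends to a sum of two or more independent factors, each continuous and unbounded above. If the coefficients between the sum and its factors all exist, they add up to one when the sum is heavy-tailed, and to less than one otherwise (corollary \ref{co:3}).

\subsection{Factors with a regular tail}

Suppose that $\bar F_V(x+z)/\bar F_V(x)\to e^{-gz}$ for all $z$, with $0\le g<\infty$. Corollary \ref{co:4} shows, for any noise, that $\lambda$ exists if and only if $\bar F_V/\bar F_X$ converges, and that $\lambda=\lambda^*$ in that case. This is an elementary variant of Breiman's argument. We include it because it recovers the theorem of \cite{MS02}, existence included.

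\section{The range of the coefficient of tail dependence}

Theorem \ref{th:2} in appendix \ref{app:B} shows that every pair satisfying (\ref{eq:main}) occurs. The set of pairs $(\lambda^*,\lambda)$, over all models (\ref{eq:model}) in which $\lambda$ exists, is therefore exactly
\begin{equation}\label{eq:region}
\{(0,0),(1,1)\}\ \cup\ \left\{(\ell,\lambda):\ 0<\ell<1,\ \ \frac{\ell}{2-\ell}<\lambda\le\ell\right\}.
\end{equation}
The two corners are given by the Gaussian model and by $\epsilon=0$. For instance, when $\lambda^*=1/2$, the coefficient can be any number in $(1/3,1/2]$ and no other.

The examples have a finitely valued noise and $0<\gamma_V<\infty$. They thus satisfy the moment condition for (\ref{eq:eow}), and lack only the regularity of the factor. The tail of the factor descends by steep steps separated by plateaus. As the threshold rises, the model alternates between two regimes. In the first, the asset is extreme essentially when the factor is large and the noise takes the higher of its two common values, which has probability close to $\lambda$. In the second, the two common values have the same effect, and a fraction close to $1-\lambda$ of the extremes of the asset is due to rare large values of the noise. Each regime has conditional probability $\lambda$, while $\lambda^*$ is the value of a concave function at their average, and is larger. Most of the work consists in keeping $\lambda(u)$ exactly constant during the passage from one regime to the other.

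\section{Concluding remarks}

For a continuous factor unbounded above and an independent noise, we have found what the classical formulas retain when regularity is dropped and $\lambda$ is only assumed to exist.
\begin{itemize}
\item[-] They still decide whether there is tail dependence. They are exact for $\gamma=0$ and $\gamma=\infty$, and whenever the tail copula exists.
\item[-] For $0<\gamma<\infty$ they can be wrong, but only by overestimating $\lambda$, and (\ref{eq:region}) describes all the possible errors.
\end{itemize}
The region (\ref{eq:region}) is obtained by letting both laws vary. We have not determined the range of $\lambda$ for each fixed noise. In particular, we do not know whether $\lambda<\lambda^*$ can occur with a Gaussian noise.

\appendix

\section{Proof of the first theorem}\label{app:A}

\subsection{Statement}

\begin{theorem}\label{th:1}
Let $X=\beta Y+\epsilon$, with $\beta>0$ and $\epsilon$ independent of $Y$. Assume that
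\begin{itemize}
\item[H0:] $F_Y$ is continuous and $F_Y(y)<1$ for all $y$.
\end{itemize}
Define $W$ and $\lambda^*$ as in section \ref{sec:ref}, and let $W'$ be an independent copy of $W$. Then the following statements hold. In the balanced case they hold for one and the same $c$, which satisfies $\liminf\bar F_\epsilon/\bar F_V\le c\le\limsup\bar F_\epsilon/\bar F_V$.
\begin{itemize}
\item[(a)] $\lo\le\lambda^*$.
\item[(b)] $\up\ge\E\min\{W,W'\}$. The right-hand side equals $\lambda^*$ if $\gamma=0$ or $\gamma=\infty$.
\item[(c)] $\up\ge\lambda^*/(2-\lambda^*)$, with strict inequality if $0<\lambda^*<1$.
\item[(d)] If the tail copula exists, then $\lambda_t=\E\min\{t,W\}$ for all $t>0$.
\end{itemize}
\end{theorem}

\subsection{Proof}

Let $Q=F_\epsilon^{-1}$, and define
\[
f_x(v)=\frac{\bar F_V(x-Q(v))}{\bar F_X(x)},\quad 0<v<1,\qquad\qquad
\Lambda(x)=\int_0^1\min\{1,f_x(v)\}\,dv .
\]
The function $f_x$ is nonnegative and nondecreasing, with integral one. Hence
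\begin{equation}\label{eq:dom}
f_x(v)\le 1/(1-v).
\end{equation}
We begin with a counterpart of lemma 1 of \cite{MS02}, in which we condition on the noise instead of the factor.

\begin{lemma}\label{le:1}
If $u=F_X(x)\in(0,1)$ and $0<t<1/(1-u)$, the quotient in (\ref{eq:tc}) equals $\int_0^1\min\{t,f_x(v)\}\,dv$. In particular $\lo$ and $\up$ are the lower and upper limits of $\Lambda(x)$ as $x\to\infty$.
\end{lemma}

\noindent Proof: The events $\{X>F_X^{-1}(u)\}$ and $\{X>x\}$ differ by a null set. Given $\epsilon=z$, the two conditions in (\ref{eq:tc}) restrict $V$ to upper half-lines, of probabilities $\bar F_V(x-z)$ and $t(1-u)$. Their intersection has the smaller of these probabilities. We integrate over $z$ and divide by $1-u=\bar F_X(x)$. The last assertion holds because $X$ is continuous and unbounded above. $\square$

\medskip
The functions $f_x$ need not converge, but suitable averages of them do. We say that probability measures $\pi_k$ on $\mathbb R$ \emph{escape} if $\pi_k((-\infty,K])\to0$ for every $K$. In view of corollary \ref{co:3} we allow $n\ge2$ summands.

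\begin{lemma}\label{le:2}
Let $X=V_1+\dots+V_n$ have independent summands and $\gamma=\gamma_X<\infty$. Put $M_i=\E e^{\gamma V_i}$ and $N_i=\prod_{j\ne i}M_j$. There are escaping measures $\pi_k$ and finite numbers $\theta_i\ge0$ such that, for all $i$ and all real $z$,
\begin{equation}\label{eq:avn}
\int\frac{\bar F_{V_i}(x-z)}{\bar F_X(x)}\,\pi_k(dx)\longrightarrow\theta_ie^{\gamma z},
\end{equation}
and which have the following properties.
\begin{itemize}
\item[(i)] If $M_X=\infty$, then $\theta_i=1/N_i$.
\item[(ii)] If $M_X<\infty$, then $\sum_i\theta_iN_i=1$. Moreover $\theta_i=0$ if $\gamma_{V_i}>\gamma$, and $\theta_j\le C\theta_i$ if $\bar F_{V_j}(x)\le C\bar F_{V_i}(x)$ for all large $x$.
\end{itemize}
\end{lemma}

\noindent Proof: Let $\psi$ be continuous and nondecreasing, with $\psi(-\infty)=0$ and $0<\E\psi(X)<\infty$. By Fubini's theorem, $\int\bar F_Z\,d\psi=\E\psi(Z)$ for any $Z$. So $\pi(dx)=\bar F_X(x)\,d\psi(x)/\E\psi(X)$ is a probability measure, and
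\begin{equation}\label{eq:psi}
\int\frac{\bar F_{V_i}(x-z)}{\bar F_X(x)}\,\pi(dx)=\frac{\E\psi(V_i+z)}{\E\psi(X)},\qquad
\pi((-\infty,K])\le\frac{\psi(K)}{\E\psi(X)}.
\end{equation}

(i) Here $\gamma>0$. Take $\psi_k(x)=e^{s_kx}$ with $0<s_k<\gamma$ and $s_k\uparrow\gamma$. Then $\E\psi_k(X)\to\infty$, so the measures escape. The first expression in (\ref{eq:psi}) is $e^{s_kz}/\prod_{j\ne i}\E e^{s_kV_j}$, which tends to $e^{\gamma z}/N_i$.

(ii) Take
\[
\psi_k(x)=e^{\gamma x}\big(e^{h_k(x)}-1\big),\qquad h_k(x)=k^{-2}\min\{x^+,t_k\},
\]
with $t_k$ chosen so that $\E\psi_k(X)=1/k$. This is possible because the expectation is continuous in $t_k$, vanishes at $t_k=0$, and tends to infinity with $t_k$ by the definition of $\gamma$. For fixed $K$ we have $\psi_k(K)=O(k^{-2})$, so the measures escape. Put $a_i=\E\psi_k(V_i)<\infty$. Since $h_k$ has Lipschitz constant $k^{-2}$,
\begin{equation}\label{eq:shift}
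\big|e^{-\gamma z}\E\psi_k(V_i+z)-a_i\big|\le\big(e^{|z|/k^2}-1\big)(M_i+a_i).
\end{equation}

Let $A_i$ be the event that $|V_j|\le K$ for all $j\ne i$, and let $N_i(K)=\E[e^{\gamma(X-V_i)}1_{A_i}]$. Take $K$ so large that all the $N_i(K)$ are positive. Two of the events $A_i$ can occur together only if $X\le nK$. Conditioning on the $V_j$, $j\ne i$, and using (\ref{eq:shift}), we get
\[
\frac1k+n\psi_k(nK)\ \ge\ \sum_i\E[\psi_k(X)1_{A_i}]\ \ge\ \sum_iN_i(K)\big[a_i-O(k^{-2})(M_i+a_i)\big].
\]
Thus the $ka_i$ are bounded, and along a subsequence they converge to limits $\theta_i$. These satisfy $\sum_i\theta_iN_i(K)\le1$, and $K\to\infty$ gives $\sum_i\theta_iN_i\le1$. In the other direction, $h_k$ is subadditive on $\mathbb R$, so that
\[
\prod_iM_i+\frac1k=\E e^{\gamma X+h_k(X)}\le\prod_i(M_i+a_i)=\prod_iM_i+\sum_ia_iN_i+O(k^{-2}).
\]
Hence $\sum_i\theta_iN_i=1$. Relation (\ref{eq:avn}) follows from (\ref{eq:psi}) and (\ref{eq:shift}).

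If $\gamma_{V_i}>\gamma$, then $a_i\le\E[e^{\gamma V_i}(e^{V_i^+/k^2}-1)]=O(k^{-2})$, and $\theta_i=0$. If $\bar F_{V_j}\le C\bar F_{V_i}$ on $[K,\infty)$, then $a_j\le Ca_i+\psi_k(K)$, and $\theta_j\le C\theta_i$. $\square$

\medskip
Let $w(v)$ be the value of $W$ at $\epsilon=Q(v)$. We claim that there are escaping measures such that
\begin{equation}\label{eq:av}
\int f_x(v)\,\pi_k(dx)\longrightarrow w(v)\qquad\text{for all }v\in(0,1).
\end{equation}
For $\gamma<\infty$, apply lemma \ref{le:2} to $V_1=V$ and $V_2=\epsilon$. Outside the balanced case, (i) and (ii) give directly the value (\ref{eq:theta}) for $\theta_1$. In the balanced case, put $c=\theta_2/\theta_1\in[0,\infty]$. Then $\theta_1M_\epsilon+\theta_2M_V=1$ gives (\ref{eq:theta}), and the last assertion of (ii), used in both directions, places $c$ between the lower and upper limits of $\bar F_\epsilon/\bar F_V$.

For $\gamma=\infty$, use (\ref{eq:psi}) with $\psi_k(x)=e^{kx}$. The measures escape because $X$ is unbounded above. The left-hand side of (\ref{eq:av}) is $e^{kQ(v)}/\E e^{k\epsilon}$. It tends to $0$ if $Q(v)<z^*$. If $Q(v)=z^*$, then $p>0$ and it tends to $1/p$. This proves the claim.

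The next lemma converts a bound on $\int\min\{1,f\}$ into a linear inequality, which is preserved by averaging.

\begin{lemma}\label{le:3}
Let $0<L<1$ and $v_0=1/(1+L)$. Let $f\ge0$ be nondecreasing on $(0,1)$, with $\int_0^1f\le1$ and $\int_0^1\min\{1,f\}\le L$. Then $\int_0^{v_0}f\le Lv_0$. If equality holds, $f$ is constant on $(1-L,1)$.
\end{lemma}

\noindent Proof: The function $I(v)=\int_0^vf$ is convex. Choose $r\in[0,1]$ such that $f\le1$ on $(0,r)$ and $f\ge1$ on $(r,1)$. The hypothesis reads $I(r)\le r-1+L$, and in particular $r\ge1-L$.

If $r\ge v_0$, then
\[
I(v_0)\le\frac{v_0}{r}I(r)\le v_0\Big(1-\frac{1-L}{r}\Big)\le Lv_0 .
\]
Equality requires that $r=1$ and that $I$ be affine on $[0,1]$.

If $r<v_0$, then, using $I(1)\le1$, $1-r\le L$ and $1-v_0=Lv_0$,
\[
I(v_0)\le\frac{(1-v_0)I(r)+(v_0-r)I(1)}{1-r}\le v_0-\frac{(1-v_0)(1-L)}{1-r}\le Lv_0 .
\]
Equality requires that $r=1-L$ and that $I$ be affine on $[r,1]$. $\square$

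\medskip
We now prove the four statements. Call \emph{limit profile} any pointwise limit on $(0,1)$ of functions $f_{x_j}$ with $x_j\to\infty$. By (\ref{eq:dom}) and Helly's selection theorem, every sequence $x_j\to\infty$ has a subsequence which yields a limit profile.

\medskip\noindent\emph{Statement (a).} By Jensen's inequality, (\ref{eq:av}) and bounded convergence,
\[
\int\Lambda\,d\pi_k\le\int_0^1\min\Big\{1,\int f_x(v)\,\pi_k(dx)\Big\}dv\longrightarrow\lambda^* .
\]
Since the measures escape, the lower limit of the left-hand side is at least $\lo$.

\medskip\noindent\emph{Statement (b).} As $f_x$ has integral one and is nondecreasing, Jensen's inequality gives
\[
\Lambda(x)\ge\int_0^1\!\!\int_0^1\min\{f_x(v),f_x(v')\}\,dv'dv=\int_0^12(1-v)f_x(v)\,dv .
\]
We integrate against $\pi_k$ and use (\ref{eq:dom}) and (\ref{eq:av}). This yields $\up\ge\int_0^12(1-v)w(v)\,dv=\E\min\{W,W'\}$. If $\gamma=0$, then $W=\theta\le1$ is constant, and this expectation and $\lambda^*$ both equal $\theta$. If $\gamma=\infty$, they both equal $p$.

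\medskip\noindent\emph{Statement (c).} Put $L=\up$. We may assume that $\lambda^*>0$ and $L<1$. By (b), we then have $L>0$, and we may also assume that $0<\gamma<\infty$. We must show that $\lambda^*<2L/(1+L)$.

Every limit profile satisfies the hypotheses of lemma \ref{le:3}, by Fatou's lemma and bounded convergence. Put $I_x=\int_0^{v_0}f_x\in[0,1]$. In view of (\ref{eq:dom}), we obtain $\limsup_{x\to\infty}I_x\le Lv_0$. Also $\int I_x\,\pi_k(dx)\to\int_0^{v_0}w$. Therefore
\begin{equation}\label{eq:chain}
\lambda^*\le\int_0^{v_0}w+(1-v_0)\le Lv_0+(1-v_0)=\frac{2L}{1+L}.
\end{equation}

Suppose that both inequalities in (\ref{eq:chain}) are equalities. The first gives $w\le1$ on $(0,v_0)$ and $w\ge1$ on $(v_0,1)$. The second, together with $\limsup I_x\le Lv_0$, gives $\pi_k\{x:|I_x-Lv_0|>\delta\}\to0$ for every $\delta>0$.

Let $1-L<v_1<v_2<1$, and suppose that $w(v_2)-w(v_1)=2\eta>0$. By (\ref{eq:dom}) and (\ref{eq:av}), the set of $x$ where $f_x(v_2)-f_x(v_1)\ge\eta$ has $\pi_k$-measure bounded away from zero for large $k$. It thus contains a sequence $x_j\to\infty$ with $I_{x_j}\to Lv_0$. A limit profile of this sequence gives equality in lemma \ref{le:3} without being constant on $(1-L,1)$, which is impossible.

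So $w$ is constant on $(1-L,1)$. This interval contains $v_0$, and the constant is therefore $1$. It follows that $W\le1$ and $\E W=\lambda^*<1$. But $W=\theta e^{\gamma\epsilon}$ with $\theta>0$ and $\gamma>0$, so $\epsilon$ is bounded above. Then $\gamma_\epsilon=\infty>\gamma_V$, and (\ref{eq:theta}) gives $\E W=1$. This contradiction proves (c).

\medskip\noindent\emph{Statement (d).} By lemma \ref{le:1}, every limit profile $f$ satisfies $\int_0^1\min\{t,f\}=\lambda_t$ for all $t>0$. All limit profiles therefore have the same distribution under Lebesgue measure. Being nondecreasing, they agree at the continuity points of any one of them, say $f$. At such a point $f_x(v)\to f(v)$ as $x\to\infty$, and (\ref{eq:dom}) and (\ref{eq:av}) give $f(v)=w(v)$. Hence $\lambda_t=\E\min\{t,W\}$. $\square$

\section{Proof of the second theorem}\label{app:B}

\subsection{Statement}

\begin{theorem}\label{th:2}
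Let $0<\ell<1$ and $\ell/(2-\ell)<\lambda\le\ell$. There are independent variables $Y$ and $\epsilon$, where $Y$ has a bounded density and $0<\gamma_Y<\infty$, and $\epsilon$ takes finitely many values, such that the model $X=Y+\epsilon$ has $\lambda^*=\ell$ and $\lambda(u)=\lambda$ for all $u$ close enough to $1$.
\end{theorem}

\subsection{Proof}

Suppose first that $\lambda=\ell$. Let $Y$ be standard exponential, and let $\epsilon$ equal $z>0$ with probability $\ell/2$ and $0$ otherwise. For $x\ge z$ we have $f_x=w$, so $\Lambda(x)=\lambda^*$. As $z$ increases, $\lambda^*$ decreases continuously from $1$ to $\ell/2$, and so takes the value $\ell$.

From now on, $\lambda<\ell<2\lambda/(1+\lambda)$. We first choose the factor and a candidate $T$ for the tail of $X$. We then recover the noise by a deconvolution, whose positivity has to be checked.

\paragraph{The factor.} Let $\rho$ be large. Define a continuous decreasing function $S$ on $\mathbb R$ by $S(y+1)=S(y)/\rho$ and
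\[
S(y)=\frac1\rho+\Big(1-\frac1\rho\Big)\frac{e^{-\rho y}-e^{-\rho}}{1-e^{-\rho}},\qquad0\le y\le1 .
\]
Let $\bar F_Y=\min\{1,S\}$. This law has a bounded density, and $\gamma_Y=\log\rho$. Uniformly on $(0,1)$, as $\rho\to\infty$,
\begin{equation}\label{eq:S}
0\le S(y)-1/\rho\le e^{-\rho y},\qquad S(y)=e^{-\rho y}+O(1/\rho),\qquad -S'(y)\sim\rho e^{-\rho y}.
\end{equation}
The downward jump of $S'$ at the origin is
\[
J=S'(0-)-S'(0+)=\frac{(\rho-1)(1-\rho e^{-\rho})}{1-e^{-\rho}}\sim\rho .
\]

Let $\mathcal K$ be the space of continuous functions $G$ with $G(x+1)=G(x)/\rho$ which have the form $A+Be^{-\rho x}$ on each interval of some finite partition of $[0,1]$. It contains the translates of $S$. It is closed under minima, since two functions of this form either coincide or meet at most once. Define the \emph{kink} of $G$ at $z$ by $k_G(z)=[G'(z-)-G'(z+)]/J$.

\begin{lemma}\label{le:4}
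Every $G\in\mathcal K$ is the finite sum $G(x)=\sum_{z\in[0,1)}k_G(z)S(x-z)$.
\end{lemma}

\noindent Proof: The difference of the two sides belongs to $\mathcal K$ and has no kink. It is therefore equal to $A+Be^{-\rho x}$ on the whole line. The relation under unit shifts gives $A=A/\rho$ and $Be^{-\rho}=B/\rho$, so $A=B=0$. $\square$

\paragraph{The parameters.} For $s\in[\lambda,1)$ and $\omega\ge1$, put
\begin{equation}\label{eq:ells}
\mu=s(\omega-1)+\frac1\lambda,\qquad
\ell_s(\omega)=\frac{1-\lambda}{\mu}+\lambda\min\Big\{1,\frac\omega\mu\Big\}.
\end{equation}
We have $\ell_s(1)=\lambda$, and $\ell_\lambda(\omega_1)=2\lambda/(1+\lambda)$ for $\omega_1=1+1/\lambda$. We can thus fix $s\in(\lambda,1)$ and $\omega_0\in(1,\omega_1)$ such that
\begin{equation}\label{eq:ivt}
\ell_s(\omega_0)<\ell<\ell_s(\omega_1).
\end{equation}
Let $\omega\in[\omega_0,\omega_1]$ and $a=\log\omega/\log\rho$. All limits below are taken as $\rho\to\infty$ and are uniform in $\omega$. Set
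\begin{gather*}
q=\rho^{-3},\qquad m_1=\rho^{-1/4},\qquad m_3=\rho^{-1/2},\\
D_2=\frac{1-\lambda}{s\rho},\qquad D_3=D_2+m_3,\qquad D_4=\lambda-q,\\
m_4=D_4-D_3\to\lambda,\qquad m_2=1-q-m_1-m_3-m_4\to1-\lambda .
\end{gather*}
Thus $D_j=\lambda-q-\sum_{i>j}m_i$ for $j=2,3,4$. The same formula defines $D_0$ and $D_1$, which are negative. Define $\tau$ by
\begin{equation}\label{eq:tau}
S(\tau)=\frac{m_2S(a)}{D_2-m_1/\rho}.
\end{equation}
By (\ref{eq:S}), $\rho S(a)\to1$, so the right-hand side tends to $s$. Hence $\tau=O(1/\rho)$, and $0<\tau<a<1$ for large $\rho$. We place the mass $m_i$ at the point $z_i$, where
\[
z_1=a-\tau-1\ <\ z_2=0\ <\ z_3=a-\tau\ <\ z_4=a .
\]
The remaining mass $q$ will be placed later. Write $S_i(x)=S(x-z_i)$, and define the following elements of $\mathcal K$:
\[
T_j=\frac1{D_j}\sum_{i\le j}m_iS_i\quad(j=2,3,4),\qquad T=\min\{T_2,T_3,T_4\},\qquad R=T-\sum_{i=1}^4m_iS_i .
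\]
Since $S_1\le\dots\le S_4$, we have at every point
\begin{equation}\label{eq:const}
\sum_{i=1}^4m_i\min\Big\{1,\frac{S_i}T\Big\}
=\min_{0\le j\le4}\Big[\sum_{i\le j}\frac{m_iS_i}T+\sum_{i>j}m_i\Big]=\lambda-q .
\end{equation}
Indeed, the bracket exceeds $\lambda-q$ for $j=0,1$, and it equals $\lambda-q+D_j(T_j/T-1)$ for $j\ge2$.

\begin{lemma}\label{le:5}
For large $\rho$, all the kinks of $R$ are nonnegative, and $k_R(0)\ge m_2(1/\lambda-1)$.
\end{lemma}

\noindent Proof: Say that $j$ is active at $z$ if $T_j(z)=T(z)$. If $i$ and $j$ are active at $z$, possibly with $i=j$, then $T\le T_i$ and $T\le T_j$ give
\begin{equation}\label{eq:active}
J\,k_T(z)\ge T_i'(z-)-T_j'(z+).
\end{equation}
The $T_j$ have nonnegative kinks, and hence so has $T$. Since $S_1=S_3/\rho$, the kinks of $\sum m_iS_i$ in $[0,1)$ are $m_2$ at $0$, $m_3+m_1/\rho$ at $z_3$, and $m_4$ at $a$. Only these three points need to be examined.

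At $0$, each $T_j$ has the kink $m_2/D_j\ge m_2/\lambda$. This gives the bound on $k_R(0)$.

At $z_3$, the kink of $T_j$ for $j=3,4$ is $(m_3+m_1/\rho)/D_j$, with $D_j<1$. The kink of $T_2$ is $m_1/(\rho D_2)=sm_1/(1-\lambda)$. For large $\rho$, all three exceed $m_3+m_1/\rho$.

At $a$, equation (\ref{eq:tau}) says that $T_2(a)=S(\tau)=S_3(a)$. We have the convex combinations
\begin{equation}\label{eq:conv}
T_3=\frac{D_2T_2+m_3S_3}{D_3},\qquad T_4=\frac{D_3T_3+m_4S_4}{D_4},
\end{equation}
and $S_4(a)=1>S(\tau)$. So $T_2(a)=T_3(a)<T_4(a)$, and both $2$ and $3$ are active. The functions $T_2$ and $T_3$ are differentiable at $a$, and (\ref{eq:active}) yields
\[
J\,k_T(a)\ge T_2'(a)-T_3'(a)=\frac{m_3}{D_3}\big[T_2'(a)-S'(\tau)\big].
\]
Here $m_3/D_3\to1$. By (\ref{eq:S}), $-S'(\tau)\sim s\rho$ and
\[
T_2'(a)=\frac{m_1S'(\tau)/\rho+m_2S'(a)}{D_2}=O(\rho m_1)+O(\rho^2e^{-\rho a})=o(\rho).
\]
Thus $k_T(a)\ge s+o(1)$, while $m_4\to\lambda<s$. $\square$

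\paragraph{The noise.} Let $K=\sum_{z\in[0,1)}k_R(z)$. By lemma \ref{le:5}, $K\rho^{-2}\ge q$ for large $\rho$. So there are an integer $n\ge2$ and a number $\xi\in[0,1]$ with $K[\xi\rho^{-n}+(1-\xi)\rho^{-n-1}]=q$. For each $z\in[0,1)$ with $k_R(z)>0$, place the mass $\xi\rho^{-n}k_R(z)$ at $z+n$ and the mass $(1-\xi)\rho^{-n-1}k_R(z)$ at $z+n+1$. Together with the masses $m_i$, this defines a probability law with finite support. We take it as the law of $\epsilon$.

Since $\rho^{-n}S(x-z-n)=S(x-z)$, lemma \ref{le:4} gives
\begin{equation}\label{eq:T}
\E S(x-\epsilon)=\sum_im_iS_i(x)+R(x)=T(x).
\end{equation}
Hence $\bar F_X(x)=T(x)$ for $x\ge z^*$. The added atoms lie at points $z\ge2$. For these, as soon as $\rho D_4\ge1$,
\begin{equation}\label{eq:rare}
T(x)\le T_4(x)\le S(x-1)/D_4\le S(x-2)\le S(x-z).
\end{equation}
They therefore contribute exactly $q$ to $\Lambda(x)$. With (\ref{eq:const}), we conclude that $\Lambda(x)=\lambda$ for all $x\ge z^*$.

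\paragraph{The reference value.} Here $W=\rho^\epsilon/M$, with $M=\E\rho^\epsilon$. The function $\rho^xS(x)$ has period one. Multiplying (\ref{eq:T}) and (\ref{eq:rare}) by $\rho^x$ and integrating over $[0,1]$, we find that $\rho^z\ge M$ at the added atoms, and that
\begin{equation}\label{eq:M}
M=\frac{\int_0^1\rho^xT(x)\,dx}{\int_0^1\rho^xS(x)\,dx},\qquad
\lambda^*=q+\sum_{i=1}^4m_i\min\Big\{1,\frac{\rho^{z_i}}M\Big\}.
\end{equation}
For fixed $\rho$, both are continuous in $\omega$.

By (\ref{eq:S}), $\log\rho\int_0^1\rho^xS(x)\,dx\to1$. To evaluate the numerator, put $\eta=\rho^{-1/2}$. We have $S\sim1/\rho$ uniformly on $[\eta,1]$, and $S\to1$ uniformly on $[\eta-1,0]$. We split $[0,1]$ as follows.
\begin{itemize}
\item[-] On $[\eta,a-\tau]$, we have $S_1,S_2\sim1/\rho$ and $S_3,S_4\to1$. So $T_2\to s$, and $T_3,T_4\to1$ by (\ref{eq:conv}). Hence $T\to s$ uniformly.
\item[-] On $[a+\eta,1]$, we have $S_1\sim\rho^{-2}$ and $S_2,S_3,S_4\sim1/\rho$. So $\rho T_4\to1/\lambda$, while $\rho T_2,\rho T_3\to\infty$. Hence $\rho T\to1/\lambda$ uniformly.
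\item[-] The rest has length $O(\eta)=o(1/\log\rho)$. On it, $\rho^x=O(1)$ and $T\le S(-a)/D_4=O(1)$.
\end{itemize}
It follows that $\log\rho\int_0^1\rho^xT(x)\,dx\to s(\omega-1)+1/\lambda$, that is, $M\to\mu$. Since $\rho^{z_2}=1<\mu$ and $\rho^{z_4}=\omega$, equations (\ref{eq:M}) and (\ref{eq:ells}) give $\lambda^*\to\ell_s(\omega)$.

By (\ref{eq:ivt}), we can fix $\rho$ so large that $\lambda^*<\ell$ at $\omega_0$ and $\lambda^*>\ell$ at $\omega_1$. Some intermediate $\omega$ gives $\lambda^*=\ell$. $\square$

\section{Proofs of the corollaries}

The assumptions of theorem \ref{th:1} are in force in corollaries \ref{co:1}, \ref{co:2} and \ref{co:4}.

\subsection{First corollary}

\begin{corollary}\label{co:1}
If $\gamma_Y=\infty$, then $\lo=p$. If moreover $\bar F_Y(y+z)/\bar F_Y(y)\to0$ as $y\to\infty$ for every $z>0$, then $\lambda$ exists and equals $p$.
\end{corollary}

\noindent Proof: We have $\lambda^*=p$, both numbers being zero if $\gamma_\epsilon<\infty$. So $\lo\le p$. On $(1-p,1)$ the function $f_x$ takes its largest value, which is at least $1$, and so $\Lambda(x)\ge p$. Under the second assumption, for $Q(v)<z<z^*$,
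\[
f_x(v)\le\frac{\bar F_V(x-Q(v))}{\bar F_V(x-z)\,\bar F_\epsilon(z)}\longrightarrow0 .
\]
By bounded convergence, $\up\le p$. $\square$

\subsection{Second corollary}

\begin{corollary}\label{co:2}
If $Y$ is heavy-tailed and $\bar F_\epsilon/\bar F_V\to c\in[0,\infty]$, then $\lo\le1/(1+c)\le\up$.
\end{corollary}

\noindent Proof: Here $\gamma=0$ and $M_V=M_\epsilon=1$. If $\gamma_\epsilon=0$, then $\theta=1/(1+c)$. If $\gamma_\epsilon>0$, then $\theta=1$, and necessarily $c=0$. In both cases $\lambda^*=1/(1+c)$, and (a) and (b) apply. $\square$

\subsection{Third corollary}

\begin{corollary}\label{co:3}
Let $X=V_1+\dots+V_n$, $n\ge2$, where the $V_i$ are independent and satisfy H0. Assume that the coefficient of tail dependence $\lambda^{(i)}$ between $X$ and $V_i$ exists for each $i$. Then $\sum_i\lambda^{(i)}\le1$, with equality if and only if $X$ is heavy-tailed.
\end{corollary}

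\noindent Proof: Each noise $X-V_i$ is unbounded above. If $\gamma=\infty$, all the coefficients vanish by corollary \ref{co:1}. Otherwise, take $\theta_i$ from lemma \ref{le:2} and put $W_i=\theta_ie^{\gamma(X-V_i)}$. The inequalities (a) and (b) were deduced from (\ref{eq:av}) alone, so they hold with $W_i$ for the pair $(X,V_i)$.

If $\gamma=0$, they give $\lambda^{(i)}=\theta_i$, and these numbers add up to one by (ii). If $\gamma>0$, they give $\lambda^{(i)}\le\E\min\{1,W_i\}$, which is strictly less than $\E W_i$ unless $\theta_i=0$. It remains to note that $\sum_i\E W_i\le1$. This is an equality in case (ii). In case (i), at most one $\theta_i$ is nonzero, and then $\E W_i=1$. $\square$

\subsection{Fourth corollary}

\begin{corollary}\label{co:4}
Assume that $\bar F_V(x+z)/\bar F_V(x)\to e^{-gz}$ for all $z$, with $0\le g<\infty$. Then $\lambda$ exists if and only if $r(x)=\bar F_V(x)/\bar F_X(x)$ has a limit $\vartheta$, and in that case $\lambda=\E\min\{1,\vartheta e^{g\epsilon}\}=\lambda^*$. In particular, if $\bar F_Y$ is regularly varying with index $-\alpha<0$ and $F_X^{-1}(u)/F_Y^{-1}(u)\to l$, then $\lambda=\max\{1,l/\beta\}^{-\alpha}$.
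\end{corollary}

\noindent Proof: For each $v$ we have $f_x(v)\sim r(x)e^{gQ(v)}$, so $r$ is bounded at infinity by (\ref{eq:dom}). Along any sequence $x_j\to\infty$ on which $r$ tends to some $\vartheta$, we get $\Lambda(x_j)\to\E\min\{1,\vartheta e^{g\epsilon}\}$, and $\vartheta\le1/\E e^{g\epsilon}$ by Fatou's lemma. This limit is strictly increasing in $\vartheta$ on that range, because $\Pr\{\vartheta e^{g\epsilon}<1\}>0$ when $\vartheta<1/\E e^{g\epsilon}$. The equivalence follows. If $r$ converges, so does $f_x$. The tail copula then exists by lemma \ref{le:1}, and (d) gives $\lambda=\lambda^*$.

In the regularly varying case $g=0$. At $x=F_X^{-1}(u)$ we have $r(x)=\bar F_Y(x/\beta)/\bar F_Y(F_Y^{-1}(u))$, which tends to $(l/\beta)^{-\alpha}$. Hence $\lambda(u)\to\min\{1,(l/\beta)^{-\alpha}\}$. $\square$

\begin{thebibliography}{99}

\bibitem{B65} L. Breiman (1965), On some limit theorems similar to the arc-sin law, \emph{Theory Probab. Appl.} 10, 323--331.

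\bibitem{DFK08} D. Denisov, S. Foss and D. Korshunov (2008), On lower limits and equivalences for distribution tails of randomly stopped sums, \emph{Bernoulli} 14, 391--404.

\bibitem{EOW19} S. Engelke, T. Opitz and J. Wadsworth (2019), Extremal dependence of random scale constructions, \emph{Extremes} 22, 623--666; arXiv:1803.04221.

\bibitem{FK07} S. Foss and D. Korshunov (2007), Lower limits and equivalences for convolution tails, \emph{Ann. Probab.} 35, 366--383.

\bibitem{JMRS09} M. Jacobsen, T. Mikosch, J. Rosi\'nski and G. Samorodnitsky (2009), Inverse problems for regular variation of linear filters, a cancellation property for $\sigma$-finite measures and identification of stable laws, \emph{Ann. Appl. Probab.} 19, 210--242.

\bibitem{KG18} P. Krupskii and M. G. Genton (2018), Linear factor copula models and their properties, \emph{Scand. J. Statist.} 45, 861--878.

\bibitem{KHG18} P. Krupskii, R. Huser and M. G. Genton (2018), Factor copula models for replicated spatial data, \emph{J. Amer. Statist. Assoc.} 113, 467--479; arXiv:1511.03000.

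\bibitem{MS02} Y. Malevergne and D. Sornette (2002), Tail dependence of factor models, arXiv:cond-mat/0202356.

\bibitem{MS04} Y. Malevergne and D. Sornette (2004), How to account for extreme co-movements between individual stocks and the market, \emph{J. Risk} 6(3), 71--116.

\bibitem{R73} W. Rudin (1973), Limits of ratios of tails of measures, \emph{Ann. Probab.} 1, 982--994.

\end{thebibliography}

\end{document}
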